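# The Square Ratio Loss Counts to Two: A Sharp Collapse Threshold for Contrastive Conservation Law Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

ConCerNet (Zhang et al., 2023) learns an invariant of a dynamical system by minimizing the Square Ratio Loss. This loss is scale invariant, so it appears safe from representation collapse. We prove that, for regularly sampled data and small noise $\epsilon$, it is safe exactly when the system has at most **two** conservation laws. With $k\le2$ laws, near-minimizers converge along subsequences to nonconstant invariants. With $k\ge3$, the optimal loss drops from order $\epsilon^2$ to order $(\epsilon\log(1/\epsilon))^k$, and near-minimizers become uncorrelated with every fixed invariant. For the integral form of the loss we find the exact leading constant, and we show that all the output variance moves onto a single level set, which we locate. Replacing squares by $p$-th powers moves the threshold to exactly $p$ laws. Among planar power-law central forces, collapse occurs precisely for the laws of Kepler and Hooke.

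## 1 Introduction

A planet conserves more than its energy and angular momentum: the axis of its ellipse also stays fixed. Extra invariants of this kind make a system easier to solve, and one expects them to make it easier for a machine to find at least one invariant.

ConCerNet searches for invariants with the Square Ratio Loss (SRL). For each anchor state, the SRL divides the squared latent distances within the anchor's trajectory by those to the whole dataset. Shrinking the output does not change this ratio. Zhang et al. (2023) analyze systems with one conservation law, and when there are several they expect some combination of them to be learned. We ask whether the loss supports that expectation.

> **Q1:** *Can a system have too many conservation laws for the Square Ratio Loss?*

It can, and three is already too many. This leads to a second question.

> **Q2:** *What does the loss prefer in that case, and how can it be repaired?*

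Our contributions are the following.

1. We prove a **sharp threshold**. The ratio loss with exponent $p\ge2$ collapses if and only if there are more than $p$ conservation laws. This holds for every output dimension, both for the integral loss of Zhang et al. and for trajectories observed with Gaussian noise (Theorem 4.2).
2. We determine the **collapsed optimum** of the integral loss. Each level set that carries a share of the variance incurs an explicit cost, however small its share. Near-minimizers therefore use a single cheapest one (Theorem 4.7).
3. We show that **one tanh neuron** can produce the collapse, and that the **Kepler problem** lies on the collapsing side (Section 5).
4. We give two **repairs** that need no knowledge of the number of laws (Section 6.2).

## 2 Background and Related Work

### 2.1 Contrastive Learning

Population minimizers of contrastive losses have been described through spectral theory (HaoChen et al., 2021). Known failures include dimensional collapse (Jing et al., 2022) and distortion under restricted sampling of positive pairs (Zaliaduonis et al., 2026). In the failure studied here, the output keeps unit variance while that variance moves onto a set of vanishing probability.

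### 2.2 Learning with Conserved Properties

Invariants have been learned from grouped data with Siamese networks (Wetzel et al., 2020), a noise-variance loss (Ha and Jeong, 2021) and a normalized variance loss (Ray, 2026). Lu et al. (2022) represent each trajectory by its time average and compare these measures in Wasserstein distance. We adopt their description of the data.

The closest result is the main theorem of Zhang et al. (2023). For one conservation law $g$, it states that suitable functions of $g$ are directional local minima of the integral SRL. It does not address global minimizers or several laws.

### 2.3 Spikes in Variational Learning Problems

Semi-supervised learning with the $p$-Laplacian develops spikes at the labeled points when $p$ is at most the data dimension (Nadler et al., 2009; El Alaoui et al., 2016; Slepčev and Thorpe, 2019). The idea of raising the exponent to remove spikes comes from that literature. Calder et al. (2026) find a dimension-dependent nonexistence of minimizers for a continuum t-SNE energy. In our problem there are no labels: the loss creates the spike and chooses its position. The borderline case also behaves differently, since it does not collapse.

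Our passage from differences to gradients follows Bourgain et al. (2001) and Ponce (2004). The counting of concentration points is in the spirit of Lions (1985). The borderline case uses the inequality of Trudinger (1967). Mallick and Nguyen (2019) prove exponential integrability for a different nonlocal energy.

## 3 Proposed Framework: The Power Ratio Loss

### 3.1 Step 1: From Trajectories to a Population Loss

Let $P$ be the distribution of clean states in $\mathbb R^n$. Let the Lipschitz map $g:\mathbb R^n\to\mathbb R^k$ list the conservation laws, and let $P_y$ be the conditional distribution given $g=y$. Each of our two models specifies an observation $X$ with law $\mu$, its true invariant $Y$, and a symmetric measure $\Pi$ of positive pairs.

**Integral model.** Here $X\sim\mu=P$, $Y=g(X)$, and
$$\Pi(dx,dx')=\epsilon^{-k}\,\mathbf 1\{|g(x)-g(x')|\le\epsilon\}\,P(dx)P(dx').$$

**Gaussian model.** Draw $Y$ from the law of $g$ under $P$, and draw $Z,Z'$ independently from $P_Y$. Set $X=Z+\epsilon\xi$ and $X'=Z'+\epsilon\xi'$, with independent standard Gaussian vectors $\xi,\xi'$. Then $\Pi$ is the law of $(X,X')$.

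For $p\ge2$ and nonconstant $H\in L^p(\mu;\mathbb R^m)$, the **Power Ratio Loss** is
$$\mathcal L_\epsilon(H)=\iint\frac{|H(x)-H(x')|^p}{\int|H(x)-H(x'')|^p\,\mu(dx'')}\,\Pi(dx,dx').\tag{1}$$

For $p=2$ this covers both losses of Zhang et al. If $P$ is uniform on a state set $\mathcal X$, their Integral SRL is $|\mathcal X|\epsilon^k\mathcal L_\epsilon$ in the integral model. For bounded continuous $H$, the Gaussian model gives the limit of $N$ times their empirical SRL, as first the trajectory length and then the number $N$ of trajectories tend to infinity.

The latter identification requires each observed trajectory to equidistribute according to its $P_y$. Thus $k$ counts all the independent invariants that vary across the dataset. The user chooses $m$, but not $k$.

### 3.2 Step 2: From the Ratio to a Logarithmic Energy

The loss is unchanged by translating or rescaling $H$. We call $H$ **normalized** if $\mathbb EH(X)=0$ and $\mathbb E|H(X)|^p=1$. For such $H$, put
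$$r(x)=\|H(x)-H(\cdot)\|_{L^p(\mu)},\qquad u=\log r.$$
The inequalities of Minkowski and Jensen give
$$|r(x)-r(x')|\le|H(x)-H(x')|,\qquad |r-1|\le|H|\le r.\tag{2}$$
Hence $r\ge1/2$ and $|u|\le2|H|$. By symmetry, $\mathcal L_\epsilon(H)=\iint\mathcal R\,d\Pi$, where
$$\mathcal R(x,x')=\tfrac12|H(x)-H(x')|^p\big(r(x)^{-p}+r(x')^{-p}\big)\ \ge\ \Phi\big(u(x')-u(x)\big)\tag{3}$$
and
$$\Phi(s)=\tfrac12\big(|e^s-1|^p+|e^{-s}-1|^p\big)=|2\sinh(s/2)|^p\cosh(ps/2).$$
The function $\Phi$ is even and convex, and $\Phi(s)\ge c_q|s|^q$ for every $q\ge p$.

Throughout, write
$$\Lambda=\log(1/\epsilon),\qquad \ell=\epsilon\Lambda.$$
Inequality (3) suggests the threshold. Large outputs are charged only for relative changes. A function that grows by a fixed factor per noise length reaches height $\epsilon^{-k/p}$ within distance $O(\ell)$, and that height suffices for normalization. Such a spike should cost about $\ell^k$, while a smooth invariant costs about $\epsilon^p$.

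## 4 Theory

All limits are taken along sequences $\epsilon\to0$. Infima are over all nonconstant $H\in L^p(\mu;\mathbb R^m)$.

**Definition 4.1.** A normalized sequence $H_\epsilon$ **collapses** if $\mathbb E|H_\epsilon(X)|\to0$. Its **output mass** is the probability measure
$$\nu_\epsilon(A)=\mathbb E\big[|H_\epsilon(X)|^p\,\mathbf 1\{Y\in A\}\big].$$

The first theorem answers Q1. Its two assumptions follow the statement, and all proofs are in Appendix A.

**Theorem 4.2.** *Let $p\ge2$ and $k,m\ge1$. Consider the integral model under Assumption 4.3, or the Gaussian model under Assumptions 4.3 and 4.4.*

*(a) If $k\le p$, then $\inf\mathcal L_\epsilon\asymp\epsilon^p$. Every normalized sequence with loss $O(\epsilon^p)$ has a subsequence along which*
$$\mathbb E|H_\epsilon(X)-\phi(Y)|^p\to0$$
*for some nonconstant function $\phi$.*

*(b) If $k>p$, then $\inf\mathcal L_\epsilon\asymp\ell^k=o(\epsilon^p)$. Every normalized sequence with loss $o(\epsilon^p)$ collapses. If its loss is $O(\ell^k)$, every weak limit point of its output mass has finite support.*

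**Assumption 4.3.** The invariant $Y$ takes values in a bounded open convex set $\Omega\subset\mathbb R^k$. It has a density $\rho$ that is continuous and positive on $\overline\Omega$.

**Assumption 4.4.** In 2-Wasserstein distance, $W_2(P_y,P_{y'})\le C|y-y'|$ for $y,y'\in\Omega$.

**Remark 4.5.** Zhang et al. score a learned scalar function by its $R^2$ against a true invariant. For $p=2$, collapse sends this score to zero for every nonconstant $\psi(Y)\in L^2$, including all nonlinear combinations of the laws. Indeed, for every $K$,
$$|\mathbb E[H_\epsilon(X)\psi(Y)]|\le K\,\mathbb E|H_\epsilon(X)|+\|\psi(Y)\mathbf 1\{|\psi(Y)|>K\}\|_2.$$

To answer the first half of Q2, we need the exact cost of a spike.

**Definition 4.6.** Let $k>p$, and let $B$ be the unit ball of $\mathbb R^k$. Put
$$F(s)=\int_B|e^{sw_1}-1|^p\,dw,\qquad I=\int_0^\infty F'(s)^{-1/(k-1)}\,ds,\qquad \Gamma=(k/p)^k I^{1-k}.$$
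For $y\in\overline\Omega$, let $\Sigma_y=\bigcup_{t>0}t(\Omega-y)$ be the open tangent cone. The **spike cost** at $y$ is
$$\gamma(y)=\Gamma\,|\Sigma_y\cap B|\,\rho(y)^2.$$

The derivative $F'$ is of order $s^{p-1}$ near zero and grows exponentially. So $I$ is finite precisely because $k>p$.

**Theorem 4.7.** *Consider the integral model under Assumption 4.3, with $k>p\ge2$ and $m\ge1$.*

*(a) If $H_\epsilon$ is normalized and $\nu_\epsilon\to\nu$ weakly, then*
$$\liminf\ \ell^{-k}\mathcal L_\epsilon(H_\epsilon)\ \ge\sum_{y\in\operatorname{supp}\nu}\gamma(y).$$

*(b) The function $\gamma$ attains its minimum, and*
$$\inf\mathcal L_\epsilon=\Big(\min_{\overline\Omega}\gamma+o(1)\Big)\,\epsilon^k\log^k(1/\epsilon).$$

*(c) If $H_\epsilon$ is normalized and $\mathcal L_\epsilon(H_\epsilon)\le(1+o(1))\inf\mathcal L_\epsilon$, then every weak limit point of $\nu_\epsilon$ is a point mass at a minimizer of $\gamma$.*

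**Remark 4.8.** With three or more laws, the optimal SRL representation detects a single level set. That level set is chosen for having few neighbors, through a low density or a narrow tangent cone. Additional outputs change neither the choice nor the leading cost.

## 5 Examples

### 5.1 Simple Conservation Examples

Take $k$ uncoupled spring mass systems, with the state of each uniform in the unit disc. Their squared radii are conserved and uniformly distributed on $\Omega=(0,1)^k$. With one or two springs, the Integral SRL does not collapse. With three, its infimum is asymptotic to $(\pi^4/6)\,\Gamma\,\epsilon^6\log^3(1/\epsilon)$, and the variance concentrates at a corner of the cube.

Collapse does not require a large network.

**Proposition 5.1.** *In Theorem 4.2(b), suppose that $g$ is linear and $\Omega$ is a polytope. Then a single tanh neuron, with weights depending on $\epsilon$, has loss $O(\ell^k)$.*

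Consider any architecture that contains these neurons, such as the one-hidden-layer tanh networks of Zhang et al. By Theorem 4.2(b), every sequence within a constant factor of the optimum over that architecture collapses.

### 5.2 Central Forces and the Kepler System

Consider planar motion in the potential $|\mathbf q|^\alpha/\alpha$, where $\alpha>-2$ and $\alpha\ne0$. A bounded noncircular orbit with positive angular momentum is specified by its energy $E$, its angular momentum $J$, and the direction $\varphi$ of a pericenter.

Draw $(E,J,\varphi)$ from a continuous positive density on a compact box of such parameters, whose $\varphi$-side is shorter than $\pi$. Sample each orbit according to its long-time average, and add Gaussian noise.

**Corollary 5.2.** *Let $H_\epsilon$ be normalized, with population SRL within a constant factor of the infimum. Then $H_\epsilon$ collapses if and only if $\alpha=-1$ (Kepler) or $\alpha=2$ (Hooke).*

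In the Kepler problem, the third invariant is the direction of the Laplace–Runge–Lenz vector. Zhang et al. set this vector aside in their treatment of the example. It is the invariant that takes the system across the threshold.

## 6 Discussions

### 6.1 Collapse and the Projection Layer

ConCerNet projects its learned vector field onto the level sets of $H$. Above the threshold, a loss of optimal order places no restriction on these level sets over most of the data.

**Proposition 6.1.** *In Theorem 4.2(b), let $\psi:\mathbb R^n\to\mathbb R$ be any bounded smooth function. There are scalar functions with loss $O(\ell^k)$ that equal $1+\epsilon^k\psi$ on an open set of $\mu$-measure $1-o(1)$.*

On that set the projection layer conserves $\psi$, whether or not the true dynamics does. We do not determine the level sets of exact minimizers away from the spike.

### 6.2 Two Repairs

Since $k\le n$, choosing $p=\max(2,n)$ always places the problem under Theorem 4.2(a).

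Alternatively, one can keep $p=2$ and average the numerator and denominator of (1) separately before dividing. The conclusion of Theorem 4.2(a) then holds for every $k$ (Remark A.4). The collapse is therefore caused by normalizing at each anchor. Both repairs guarantee a nonconstant invariant, and neither is claimed to recover all $k$ laws.

### 6.3 Limitations

Our results concern near-minimizers of population losses at small noise, and we report no experiments. They do not contradict the good Kepler scores of Zhang et al., which come from finite data and a finite training run. They show that such success cannot be explained by consistency of the global minimizers.

The threshold is stated for densities bounded away from zero. We make no claim about densities that vanish at the boundary. In the Gaussian model we obtain the exact order of the optimum, but not its constant.

## 7 Conclusion

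Normalizing at each anchor turns a distance loss into an energy of the logarithm of the output. As a result, the exponent of the loss is the largest number of conservation laws that it tolerates. For the Square Ratio Loss this number is two, and the planar Kepler problem already exceeds it.

## A Supplementary Proofs

Positive constants $c,C$ do not depend on $\epsilon$, which is always small. They may depend on the model, on $p$ and $m$, and on the constant in an assumed bound for the loss. We write $Qf=\int f\,dQ$ and $\mathcal L=\mathcal L_\epsilon(H)$. The total mass of $\Pi$ is bounded in both models.

Since $\Omega$ is bounded, open and convex, $|\Omega\cap B(y,t)|\ge ct^k$ for $y\in\overline\Omega$ and $t\le1$. Besides the Poincaré inequality and the Rellich theorem, we use three standard facts on such a domain. Here $\bar U$ is the mean of $U$ over $\Omega$.

- **Sobolev.** If $p<k$ and $p^*=kp/(k-p)$, then $\|U-\bar U\|_{p^*}\le C\|\nabla U\|_p$.
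- **Morrey.** $|U(y)-U(y')|\le C\|\nabla U\|_{2k}\,|y-y'|^{1/2}$.
- **Trudinger.** If $p\ge k$ and $q<\infty$, then $\int_\Omega e^{q|U|}$ is bounded on bounded subsets of $W^{1,p}(\Omega)$.

### A.1 Local Averages

The first lemma lets us treat both models together. Part (iii) is a form of the Cramér–Rao inequality.

**Lemma A.1.** *There are probability measures $Q_y$, $y\in\Omega$, such that:*

*(i) $c\mu\le\int_\Omega Q_y\,dy\le C\mu$;*

*(ii) $\int_\Omega Q_y\otimes Q_y\,dy\le C\Pi$;*

*(iii) for $f\in L^2(\mu)$, the map $y\mapsto Q_yf$ lies in $W^{1,2}(\Omega)$, and $|\epsilon\nabla Q_yf|^2\le C\operatorname{Var}_{Q_y}f$ almost everywhere.*

*Proof.* We first construct measures satisfying (i) and (ii) whose densities $q_y$, with respect to a common measure, obey
$$\|\sqrt{q_y}-\sqrt{q_{y'}}\|_2\le C|y-y'|/\epsilon.\tag{4}$$

In the Gaussian model, let $Q_y$ be the law of $X$ given $Y=y$. Then (i) and (ii) follow from $\rho\asymp1$. The squared Hellinger distance is jointly convex. For two Gaussians with centers $z,z'$ and our noise covariance, it equals $2(1-e^{-|z-z'|^2/8\epsilon^2})\le|z-z'|^2/4\epsilon^2$. Integrating over an optimal coupling of $P_y$ and $P_{y'}$ gives (4).

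In the integral model, put
$$s_y(x)=\big(1-2|g(x)-y|/\epsilon\big)_+,\qquad dQ_y=s_y^2\,dP\big/\|s_y\|_{L^2(P)}^2.$$
Both $\|s_y\|_2^2$ and $\int_\Omega s_y(x)^2dy$ are of order $\epsilon^k$. Also, $s_y(x)s_y(x')=0$ unless $|g(x)-g(x')|\le\epsilon$. This gives (i) and (ii). The bound $\|s_y-s_{y'}\|_2\le C\epsilon^{k/2-1}|y-y'|$ gives (4).

For bounded $f$ and any constant $b$, the Cauchy–Schwarz inequality and (4) yield
$$|Q_yf-Q_{y'}f|\le C\frac{|y-y'|}{\epsilon}\Big(\|f-b\|_{L^2(Q_y)}+\|f-b\|_{L^2(Q_{y'})}\Big).$$
So averages of bounded functions are Lipschitz in $y$. Taking $b=Q_yf$ and $y'\to y$ proves (iii) for bounded $f$. By (i), approximation in $L^2(\mu)$ extends it to all $f$. ∎

For normalized $H$ of finite loss, define
$$U(y)=Q_yu,\qquad a(y)=Q_yH,\qquad M(y)=Q_y|H|^p,$$
$$V(y)=Q_y|H-a(y)|^p,\qquad D(y)=\iint\mathcal R\,dQ_y\,dQ_y.$$
Lemma A.1 gives
$$\int_\Omega D\le C\mathcal L,\qquad \int_\Omega|U|\le C\,\mathbb E|H|,\qquad \int_\Omega M\le C.\tag{5}$$

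**Lemma A.2.** *Almost everywhere in $\Omega$,*
$$|\epsilon\nabla U|^q\le C_qD\quad\text{for every }q\ge p,\tag{6}$$
$$|\epsilon\nabla a|^p\le CV,\qquad V\le2^pe^{pU}D,\tag{7}$$
$$M\le2^pe^{pU}\big(D+\min\{1,2Q_y|H|\}\big).\tag{8}$$

*Proof.* By Jensen's inequality and (3),
$$(\operatorname{Var}_{Q_y}u)^{q/2}\le\iint|u(x)-u(x')|^q\,dQ_y\,dQ_y\le C_qD.$$
Lemma A.1(iii) now gives (6). Applied to $H$, it gives the first part of (7).

Let $d(x)=\int|H(x)-H(x')|^p\,Q_y(dx')$, so that $D=Q_y(d/r^p)$. For every $x$, the triangle inequality in $L^p(Q_y)$ gives
$$V\le2^pd(x),\qquad M\le2^p\big(d(x)+|H(x)|^p\big).$$
Divide both by $r(x)^p$ and integrate against $Q_y$. The remaining claims follow because $Q_y(r^{-p})\ge e^{-pU}$ by Jensen's inequality, and $(|H|/r)^p\le\min\{1,2|H|\}$ by (2). ∎

By (6) and Morrey's inequality, $U$ has a continuous representative, which we use from now on.

**Lemma A.3.** *For every $k$ and every normalized $H$, we have $\mathcal L\ge c\,\epsilon^p(\mathbb E|H|)^{2p}$.*

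*Proof.* Put $f=H/r$. By (2), $|f|\le1$ and $|f(x)-f(x')|\le2|H(x)-H(x')|/r(x)$. Hence $\operatorname{Var}_{Q_y}f\le CD^{2/p}$.

Let $b$ be the mean of $Q_yf$ over $\Omega$. Lemma A.1, the Poincaré inequality and (5) give
$$\|f-b\|_{L^2(\mu)}^2\le C\int_\Omega\big(\operatorname{Var}_{Q_y}f+|Q_yf-b|^2\big)dy\le C\epsilon^{-2}\mathcal L^{2/p}.$$
Since $\mathbb Er\le2$, $\mathbb EH=0$ and $\|H\|_2\le1$,
$$(\mathbb E|H|)^2\le2\,\mathbb E\frac{|H|^2}{r}=2\,\mathbb E[H\cdot(f-b)]\le C\epsilon^{-1}\mathcal L^{1/p}.\qquad∎$$

### A.2 Proof of Theorem 4.2(a)

For the scalar function $H=g_1$, the numerator of (1) integrates to $O(\epsilon^p)$. The denominator is at least $(\operatorname{Var}g_1(X))^{p/2}\ge c$. Padding with zero outputs gives $\inf\mathcal L_\epsilon\le C\epsilon^p$ for every $m$.

Now let $k\le p$, and let $H_\epsilon$ be normalized with $\mathcal L\le C\epsilon^p$. By (5) and (6), $U$ is bounded in $W^{1,p}$. By Trudinger's inequality, $e^U$ is bounded in every $L^q$ with $q<\infty$.

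Taking $q=2p$ in (6) gives $\|\nabla U\|_{2k}\le C\|\nabla U\|_{2p}\le C\epsilon^{-1/2}$. By Morrey's inequality, $U$ varies by at most $C$ over distance $\epsilon$. Therefore
$$\epsilon^k\sup e^{2kU}\le C\int_\Omega e^{2kU}\le C.$$
So $\sup e^U\le C\epsilon^{-1/2}$, and (7) gives $\int_\Omega V\le C\epsilon^{p/2}\to0$.

Again by (7), $|\nabla a|\le C(\epsilon^{-1}D^{1/p})\,e^U$. The factor in parentheses is bounded in $L^p$, and $|a|^p\le M$. By Hölder's inequality, $a$ is bounded in $W^{1,s}$ for every $s<p$. For $s$ close to $p$, this space embeds compactly in $L^p$. Along a subsequence we thus have $a\to\phi$ in $L^p$, and
$$\int_\Omega Q_y|H_\epsilon-\phi(y)|^p\,dy\to0.\tag{9}$$

In the Gaussian model, (9) is the required convergence. In the integral model we also use
$$\int_\Omega Q_y|\phi\circ g-\phi(y)|^p\,dy\to0.$$
This is clear for $\phi\in C(\overline\Omega)$. It extends to $L^p$ by density, because the left side is at most $C\|\phi\|_p^p$. Together with (9) and Lemma A.1(i), it gives the required convergence.

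The limit satisfies $\mathbb E\phi(Y)=0$ and $\mathbb E|\phi(Y)|^p=1$, so it is nonconstant. A sequence with loss $o(\epsilon^p)$ would have such a limit and would also collapse, by Lemma A.3. This is impossible, so $\inf\mathcal L_\epsilon\ge c\epsilon^p$. ∎

**Remark A.4.** For $p=2$ and normalized $H$, the ratio of averages in Section 6.2 equals $\mathcal L'=\frac12\iint|H(x)-H(x')|^2d\Pi$. For every $k$, Lemma A.1 gives
$$\int_\Omega\big(V+\epsilon^2|\nabla a|^2\big)\le C\mathcal L'.$$
The Poincaré inequality then gives $\mathcal L'\ge c\epsilon^2$, and $H=g_1$ attains this order. If $\mathcal L'=O(\epsilon^2)$, the Rellich theorem gives (9) along a subsequence, and the proof ends as above.

### A.3 Proof of Theorem 4.2(b)

The collapse statement follows from Lemma A.3.

**Upper bound.** Fix $y_0\in\overline\Omega$ and a nonnegative $v\in C_c^\infty(\mathbb R^k)$ with $v(0)>k/p$. Define
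$$h(x)=\exp\Big(\Lambda\,v\Big(\frac{g(x)-y_0}{\ell}\Big)\Big).\tag{10}$$
Write $S=\|h\|_{L^p(\mu)}$ and $r_h(x)=\|h(x)-h(\cdot)\|_{L^p(\mu)}$.

In both models $\mu(h=1)\to1$. Choose $v_0$ with $k/p<v_0<v(0)$. Then $h\ge\epsilon^{-v_0}$ with probability at least $c\ell^k$, so $S\to\infty$. Uniformly in $x$,
$$r_h\ge S-h,\qquad r_h\ge(1-o(1))(h-1).$$
Use the first bound where $h\le S/2$ and the second elsewhere. This gives $r_h\ge(1-o(1))h$, and hence
$$\mathcal L_\epsilon(h)\le(1+o(1))\iint\Big|\frac{h(x')}{h(x)}-1\Big|^p\,d\Pi.\tag{11}$$

In the Gaussian model, put $\zeta=1+|\xi|+|\xi'|$. The integrand in (11) is at most $e^{C\zeta}$, and it vanishes unless $|Y-y_0|\le C\ell\zeta$. Since $Y$ is independent of $\zeta$, the integral is at most $C\ell^k\,\mathbb E[\zeta^ke^{C\zeta}]=O(\ell^k)$.

In the integral model, substitute $g(x)=y_0+\ell z$ and $g(x')=g(x)+\epsilon w$. Then $z\in\Sigma_{y_0}$ and $w\in B$. The logarithm of the ratio in (11) is $\Lambda(v(z+w/\Lambda)-v(z))$. It is supported in a fixed compact set and converges uniformly to $w\cdot\nabla v(z)$. Thus
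$$\limsup\ \ell^{-k}\mathcal L_\epsilon(h)\le\rho(y_0)^2\int_{\Sigma_{y_0}}F(|\nabla v|)\,dz<\infty.\tag{12}$$

**Lower bound.** Let $H_\epsilon$ be normalized, with $\kappa_\epsilon=\mathcal L/\ell^k$ bounded. Pass to a subsequence along which $\nu_\epsilon\to\nu$. By Lemma A.3 and (5), $\mathbb E|H_\epsilon|\to0$ and $\bar U\to0$.

Apply (6) with $q=p$ and with $q=2k$. The Sobolev and Morrey inequalities give
$$\int_\Omega|U-\bar U|^{p^*}\le C\kappa_\epsilon^{p^*/p}\Lambda^{p^*}\ell^k,\qquad |U(y)-U(y')|\le C\Lambda\Big(\frac{|y-y'|}{\ell}\Big)^{1/2}.\tag{13}$$

**Lemma A.5.** *For each $y_0\in\operatorname{supp}\nu$, there are points $y_\epsilon\in\Omega$ with $y_\epsilon\to y_0$ and $U(y_\epsilon)\ge(k/p-o(1))\Lambda$.*

*Proof.* Fix $\delta>0$ and put $A=\Omega\cap B(y_0,2\delta)$. In either model, the construction of $Q_y$ gives $\int_AM\ge c\,\nu_\epsilon(B(y_0,\delta))$. This stays bounded away from zero.

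By (8) and (5),
$$\int_{\{U\le1\}}M\le C(\mathcal L+\mathbb E|H_\epsilon|)\to0.$$
By (13), $|\{U>1\}|\le C\Lambda^{p^*}\ell^k$. Using (8) once more,
$$0<c_\delta\le\int_{A\cap\{U>1\}}M\le C\big(\mathcal L+\Lambda^{p^*}\ell^k\big)\sup_Ae^{pU}\le C\epsilon^k\Lambda^{p^*+k}\sup_Ae^{pU}.$$
Taking logarithms gives $\liminf\Lambda^{-1}\sup_AU\ge k/p$. A diagonal choice with $\delta\to0$ finishes the proof. ∎

By the second bound in (13), $U-\bar U\ge k\Lambda/(2p)$ on $\Omega\cap B(y_\epsilon,c\ell)$. This ball contributes at least $c\Lambda^{p^*}\ell^k$ to the integral in (13). Any finitely many points of $\operatorname{supp}\nu$ eventually give disjoint balls. Hence
$$1\le\#\operatorname{supp}\nu\le C\liminf\kappa_\epsilon^{p^*/p}.$$
So the support is finite, and no sequence has $\kappa_\epsilon\to0$. ∎

### A.4 Proof of Theorem 4.7

We first solve the problem along a single ray.

**Lemma A.6.** *If $\sigma\ge0$ and $\int_0^\infty\sigma\ge k/p$, then*
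$$k\int_0^\infty F(\sigma(t))\,t^{k-1}dt\ge\Gamma.$$
*The value $\Gamma$ is approached by nonnegative $\sigma\in C_c^\infty(0,\infty)$ with $\int\sigma>k/p$.*

*Proof.* Since $F(s)=\int_B\Phi(sw_1)\,dw$, we have $F(0)=0$, and $F'$ is continuous and strictly increasing. Let $\lambda(s)=|\{\sigma>s\}|$, so that $\int\lambda=\int\sigma$. Then
$$k\int_0^\infty F(\sigma)t^{k-1}dt=\int_0^\infty F'(s)\int_{\{\sigma>s\}}kt^{k-1}dt\,ds\ge\int_0^\infty F'\lambda^k\ge\Big(\int_0^\infty\lambda\Big)^kI^{1-k}.$$
The first inequality holds because $t^{k-1}$ is increasing, and the second is Hölder's inequality.

Equality with $\Gamma$ holds when $\sigma$ is the inverse function of $\lambda=\frac{k}{pI}(F')^{-1/(k-1)}$. Dilate this $\sigma$ slightly in $t$, so that its integral exceeds $k/p$. Then truncate its height and support, and mollify. ∎

**Part (a).** Pass to a subsequence realizing the lower limit, which we may assume finite. Fix $y_0\in\operatorname{supp}\nu$ and $\delta>0$. It suffices to prove
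$$\liminf\ \ell^{-k}\iint_{|g(x)-y_0|<\delta}\mathcal R\,d\Pi\ge\gamma(y_0),\tag{14}$$
since we can then sum over disjoint balls around any finite subset of the support. We pass to a further subsequence realizing the lower limit in (14).

*Rescaling.* Take $y_\epsilon$ from Lemma A.5, and define
$$v_\epsilon(z)=\frac{U(y_\epsilon+\ell z)-\bar U}{\Lambda}\quad\text{on }\Omega_\epsilon=\frac{\Omega-y_\epsilon}{\ell}.$$
Write $\Sigma=\Sigma_{y_0}$. Every compact $K\subset\Sigma$ eventually lies in $\Omega_\epsilon$. Indeed, $y_0+tK\subset\Omega$ for some $t>0$, so eventually $y_\epsilon+tK\subset\Omega$. Convexity then gives $y_\epsilon+\ell K\subset\Omega$.

By (13) and (6), the functions $v_\epsilon$ have bounded $\frac12$-Hölder seminorms, bounded $L^{p^*}$ norms, and gradients bounded in $L^p$. A subsequence therefore converges locally uniformly on $\Sigma$ to a Hölder function $v\in L^{p^*}(\Sigma)$ with $\nabla v\in L^p(\Sigma)$. Since $v_\epsilon(z)\ge k/p-o(1)-C|z|^{1/2}$, its continuous extension satisfies $v(0)\ge k/p$.

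*Averaging over level sets.* Let $\tilde u(y)=P_yu$, and define $\tilde v_\epsilon(z)=(\tilde u(y_\epsilon+\ell z)-\bar U)/\Lambda$. The construction of $Q_y$ gives $\int_\Omega P_y\otimes Q_y\,dy\le C\Pi$. By Jensen's inequality and (3), $\int_\Omega|\tilde u-U|^p\le C\mathcal L$. Consequently
$$\|\tilde v_\epsilon-v_\epsilon\|_{L^p(\Omega_\epsilon)}\le C/\Lambda,$$
and $\tilde v_\epsilon\to v$ in $L^p_{\rm loc}(\Sigma)$.

*Passing to the limit.* Fix an open set $K$ with compact closure in $\Sigma$. On $K\times B$, put
$$\Delta_\epsilon(z,w)=\Lambda\big(\tilde v_\epsilon(z+w/\Lambda)-\tilde v_\epsilon(z)\big).$$
This equals $\tilde u(y+\epsilon w)-\tilde u(y)$ at $y=y_\epsilon+\ell z$. By (3) and Jensen's inequality for $P_y\otimes P_{y+\epsilon w}$,
$$\ell^{-k}\iint_{|g(x)-y_0|<\delta}\mathcal R\,d\Pi\ge\big(\rho(y_0)^2-o(1)\big)\int_K\int_B\Phi(\Delta_\epsilon)\,dw\,dz.$$
In particular, $\Delta_\epsilon$ is bounded in $L^p(K\times B)$. Moving the difference quotient onto a smooth test function shows that $\Delta_\epsilon$ converges weakly to $w\cdot\nabla v(z)$.

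The integral of the nonnegative convex function $\Phi$ is weakly lower semicontinuous. Letting $K$ exhaust $\Sigma$, we find that the left side of (14) is at least
$$\rho(y_0)^2\int_\Sigma F(|\nabla v|)\,dz.$$

*Integrating along rays.* For almost every unit vector $\omega\in\Sigma$, the function $t\mapsto v(t\omega)$ is locally absolutely continuous on $(0,\infty)$. It starts from $v(0)\ge k/p$, and $\liminf_{t\to\infty}|v(t\omega)|=0$ because $v\in L^{p^*}$. So Lemma A.6 applies to $\sigma(t)=|\nabla v(t\omega)|$. These directions have surface measure $k|\Sigma\cap B|$, which gives
$$\int_\Sigma F(|\nabla v|)\,dz\ge\Gamma\,|\Sigma\cap B|.$$
This proves (14).

**Part (b).** In (12), take $v(z)=\int_{|z|}^\infty\sigma$, with smooth $\sigma$ from Lemma A.6. This gives $\limsup\ell^{-k}\inf\mathcal L_\epsilon\le\gamma(y_0)$ for every $y_0\in\overline\Omega$.

Conversely, choose near-minimizers that realize the lower limit and whose output masses converge. Part (a) gives $\liminf\ell^{-k}\inf\mathcal L_\epsilon\ge\gamma(y)$ for some $y\in\overline\Omega$. So this $y$ minimizes $\gamma$, and the limit equals $\gamma(y)$.

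**Part (c).** By (a) and (b), every limit point $\nu$ satisfies $\sum_{y\in\operatorname{supp}\nu}\gamma(y)\le\min\gamma$. Since $\gamma>0$, the support is a single minimizer. ∎

### A.5 Proof of Proposition 5.1

Choose a vertex $y_0$ and a vector $\omega$ with $\omega\cdot(y-y_0)\ge c|y-y_0|$ on $\Omega$. Put
$$h(x)=1-\tanh\big(\omega\cdot(g(x)-y_0)/\epsilon\big).$$
In both models, $\mu(h\ge c)\ge c\epsilon^k$ and $\mu(h\le\epsilon^k)\to1$. In the notation of Section A.3, we obtain
$$S\ge c\epsilon^{k/p},\qquad r_h\ge S-h,\qquad r_h\ge(1-o(1))(h-\epsilon^k).$$
Since $\epsilon^k=o(S)$, these imply $r_h\ge\frac14\max(h,S)$.

Let $\zeta$ be as in Section A.3 for the Gaussian model, and let $\zeta=1$ for the integral model. For a positive pair,
$$|\log h(x)-\log h(x')|\le C\zeta,\qquad h(x)\le2e^{C\zeta-c|Y-y_0|/\epsilon}.$$
The integrand of (1) is therefore at most
$$Ce^{C\zeta}\min\big\{1,\ \epsilon^{-k}e^{-c|Y-y_0|/\epsilon}\big\}.$$
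The minimum is at most $\epsilon^k$ outside a ball of radius $O(\ell)$ around $y_0$. Integration gives $\mathcal L_\epsilon(h)=O(\ell^k)$. ∎

### A.6 Proof of Corollary 5.2

Let $x_{E,J}(t)$ be the solution that starts at a pericenter on the positive horizontal axis, and let $R_\beta$ rotate position and velocity by $\beta$. Let $\tau$ and $\Theta$ be the time and angle between successive pericenters. Both are analytic on the connected region of admissible $(E,J)$. By the computation behind Bertrand's theorem, $\Theta$ is constant only for $\alpha=-1$, where it is $2\pi$, and for $\alpha=2$, where it is $\pi$ (Arnold, 1989, §8).

Suppose $\alpha\notin\{-1,2\}$. By analyticity, $\Theta/2\pi$ is irrational for almost every $(E,J)$. The time average is then the law of $R_\beta x_{E,J}(\tau t)$, with $(t,\beta)$ uniform on $[0,1]\times[0,2\pi]$. It does not depend on $\varphi$. So the data follow the Gaussian model with $g=(E,J)$ and $k=2$.

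Suppose $\alpha\in\{-1,2\}$. The orbit is closed, and its time average is the law of $R_\varphi x_{E,J}(2\tau t)$, with $t$ uniform on $[0,1]$. The angle $\varphi$ is a smooth function of the state near the data. For Kepler it is the direction of the Laplace–Runge–Lenz vector, and for Hooke it is the minor axis of $\mathbf q\mathbf q^\top+\dot{\mathbf q}\dot{\mathbf q}^\top$. So the data follow the Gaussian model with $g=(E,J,\varphi)$ and $k=3$.

In both cases $g$ extends from the compact support of $P$ to a Lipschitz map, and Assumption 4.3 holds. The parametrizations are smooth, so coupling through the same uniform variables proves Assumption 4.4. Theorem 4.2 with $p=2$ finishes the proof. ∎

### A.7 Proof of Proposition 6.1

Take $h$ from (10). It equals $1$ on an open set of measure $1-o(1)$, and $r_h\ge1-o(1)$ everywhere. Adding $\epsilon^k\psi$ changes $r_h$ and each difference $h(x)-h(x')$ by $O(\epsilon^k)$. By Minkowski's inequality,
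$$\mathcal L_\epsilon(h+\epsilon^k\psi)^{1/p}\le(1+o(1))\,\mathcal L_\epsilon(h)^{1/p}+O(\epsilon^k)=O(\ell^{k/p}).\qquad∎$$
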